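# A Short Convergence Proof for an Image Space Algorithm for Multiplicative Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Li, Gao, and Hou proposed an image space branch and bound algorithm for minimizing a product of $p$ real powers of positive affine functions over a nonempty polytope. This paper gives a short, self-contained proof of their global convergence theorem. One telescoping sum shows that the $2p$-th powers of the sizes of the bisected boxes are summable, and the theorem then follows from a single chain of inequalities. No nested subsequence of boxes is extracted, and the lower bounds need not be monotone. The same sum shows that, for a fixed instance and a tolerance $\varepsilon>0$, the algorithm stops after $O(\varepsilon^{-p})$ iterations. Finally, two examples show that the lower bounds can decrease and that the stopping test need not be met within the logarithmic number of iterations claimed in the original paper.

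## 1. Introduction

We study the problem

$$
\text{(MP)}\qquad \min\ \phi(x)=\prod_{j=1}^{p}(c_j^Tx+d_j)^{\gamma_j}\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n : Ax\le b\},
$$

where $X$ is nonempty and bounded, each factor $c_j^Tx+d_j$ is positive on $X$, and the exponents $\gamma_j$ are arbitrary real numbers. These assumptions are in force throughout.

Problems of this kind arise in decision tree construction, robust optimization, and multiobjective decision making (see [1]), and they are NP-hard in general [2]. Zhou et al. [1] solve (MP) by branching on the values of the $p$ factors. Their main theoretical result [1, Theorem 3] says that the algorithm either stops at an optimal solution, up to the chosen tolerance, or runs forever with lower bounds tending to the optimal value and with all accumulation points optimal. Jiao et al. [3] analyze a closely related algorithm, and Zhang [4] analyzes a simplicial one.

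The known arguments for such results fall into three groups. The first passes to a nested subsequence of boxes and verifies exhaustiveness and consistency, as in Horst and Tuy [5]. The proof in [1] is of this type. It uses two lemmas on limits along such sequences and quotes the monotonicity of the lower bounds. The second group compares volumes. Balakrishnan, Boyd, and Balemi [6] bound the aspect ratios of the boxes and deduce that a box of small volume has small diameter. This does not apply directly here, because the accelerating method of [1] changes the aspect ratios. The third group fixes a width threshold, bounds the depth at which the search tree reaches it, and counts the nodes above that depth; see, for example, [7].

In this paper, we replace these arguments by a potential function. The size of a box is the sum of its edge lengths, and the potential is the sum of the $2p$-th powers of the sizes of the active boxes. Each iteration lowers the potential by at least a quarter of the contribution of the bisected box. Hence the sizes of the selected boxes tend to zero along the whole sequence of iterations.

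Several ingredients are due to others. The algorithm and its relaxation are those of [1]. Deriving convergence from the shrinking of the selected boxes is standard in interval optimization [8, 9]. Geometric decay of size under longest-edge bisection is classical; see Kearfott [10] for simplices. Choosing a power of the size large enough to outweigh the number of pieces is the familiar device for bounding Hausdorff dimension [11]. We know of no earlier use of this device as a potential in the present convergence problem.

Compared with the earlier proofs, this one has three advantages. (1) It needs no nested subsequence, aspect ratio, volume, width threshold, or tree depth, and it uses nothing beyond elementary calculus. (2) It does not assume that the lower bounds are monotone, which is in fact false for this algorithm. (3) One inequality gives both convergence and an iteration bound. On the other hand, the exponent in that bound is not the best possible (Remark 2).

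The paper is arranged as follows. Section 2 estimates the error of the linear relaxation. Section 3 states the algorithm and proves its convergence and the iteration bound. Section 4 gives the two examples, and Section 5 concludes.

## 2. Equivalent Problem and Its Linear Relaxation

Let $D$ be the image of $X$ under the map $x\mapsto(c_j^Tx+d_j)_{j=1}^p$. It is a nonempty compact polytope in the open positive orthant. Taking logarithms turns (MP) into the problem called (P2) in [1]:

$$
\text{(P2)}\qquad v=\min_{t\in D}\Psi(t),\qquad \Psi(t)=\sum_{j=1}^p\gamma_j\ln t_j .
$$

A point of $X$ solves (MP) exactly when its image solves (P2). Let $T^0=[l^0,u^0]$ be the smallest box containing $D$. For a box $T=[l,u]\subseteq T^0$, put

$$
\sigma(T)=\sum_{j=1}^p(u_j-l_j),\qquad\text{and let}\qquad C=\max_j\frac{|\gamma_j|}{(l_j^0)^2}.
$$

Set $\tau_j=(u_j-l_j)/(\ln u_j-\ln l_j)$, with $\tau_j=l_j$ if $u_j=l_j$. By the mean value theorem, $\tau_j\in[l_j,u_j]$. The secant of the logarithm over $[l_j,u_j]$ and the tangent parallel to it are

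$$
h_j(z)=\ln l_j+\frac{z-l_j}{\tau_j},\qquad g_j(z)=\ln\tau_j+\frac{z-\tau_j}{\tau_j}.
$$

The relaxation used in [1] is the linear program

$$
\text{(P3)}\qquad LB(T)=\min_{t\in D\cap T}\Psi_T(t),\qquad \Psi_T(t)=\sum_{\gamma_j>0}\gamma_jh_j(t_j)+\sum_{\gamma_j<0}\gamma_jg_j(t_j).
$$

When $D\cap T\neq\emptyset$, we write $t(T)$ for the computed minimizer. It is feasible for (P2).

**Theorem 1.** *For every box $T\subseteq T^0$ and every $t\in T$,*

$$
\Psi_T(t)\le\Psi(t)\le\Psi_T(t)+C\sigma(T)^2. \tag{1}
$$

*Proof.* Fix $j$ and omit it from the notation. By concavity, $h\le\ln\le g$ on $[l,u]$. Since $\ln z\le z-1$, the constant $g-h$ satisfies

$$
g-h=\ln\frac{\tau}{l}-\frac{\tau-l}{\tau}\le\frac{\tau-l}{l}-\frac{\tau-l}{\tau}=\frac{(\tau-l)^2}{l\tau}\le\frac{(u-l)^2}{l^2}.
$$

The $j$-th term of $\Psi-\Psi_T$ is $|\gamma_j|(\ln-h_j)$ or $|\gamma_j|(g_j-\ln)$, so it lies between $0$ and $C(u_j-l_j)^2$. Summing over $j$ gives (1). $\square$

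## 3. Algorithm, Convergence, and Its Complexity

### 3.1. Accelerating Method

Given a box $T\subseteq T^0$ and an upper bound $UB$, let

$$
\Omega=\min_{t\in T}\Psi(t),\qquad \Lambda_s=\min_{t\in T}\sum_{j\ne s}\gamma_j\ln t_j .
$$

Both minima are attained at the corner of $T$ determined by the signs of the $\gamma_j$. The method of [1] deletes $T$ if $\Omega>UB$. Otherwise, for each $s$ with $\gamma_s\neq0$, it cuts off the part of $T$ where $\gamma_s\ln t_s>UB-\Lambda_s$.

**Theorem 2.** *The accelerating method deletes $T$ or replaces it by a subbox, and every removed point satisfies $\Psi(t)>UB$.*

*Proof.* Each cut moves one endpoint of one edge inward. A removed point satisfies either $\Psi(t)\ge\Omega>UB$ or $\Psi(t)\ge\Lambda_s+\gamma_s\ln t_s>UB$ for some $s$. $\square$

### 3.2. Algorithmic Statement

The algorithm of [1] keeps a list $Q_k$ of active boxes and an incumbent in $D$, whose value is $UB_k$. Fix a tolerance $\varepsilon\ge0$.

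**Step 0.** Solve (P3) on $T^0$. Take $t(T^0)$ as the incumbent, and set $Q_0=\{T^0\}$ and $k=0$.

**Step 1.** Select a box $T^k\in Q_k$ with the smallest lower bound. Put $LB_k=LB(T^k)$ and $t^k=t(T^k)$. If $UB_k-LB_k\le\varepsilon$, stop and return the incumbent.

**Step 2.** Bisect $T^k$ at the midpoint of a longest edge, and apply the accelerating method to both halves with $UB=UB_k$. Discard any resulting box that misses $D$, and solve (P3) on the others.

**Step 3.** Take as the incumbent the best point among the old incumbent and the new points $t(T)$. Form $Q_{k+1}$ from $Q_k$ by removing $T^k$ and adding the new boxes with $LB(T)\le UB_{k+1}$. Increase $k$ by one and go to Step 1.

As printed, Step 2 of [1] jumps to termination right after updating the incumbent. This would end the search at an uncertified point, so we read it as an ordinary update. Two other small variations in the wording of [1] are covered in Remark 1.

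### 3.3. Convergence of the Algorithm

Write $\sigma_k=\sigma(T^k)$.

**Lemma 1.** *If the algorithm performs at least $K$ bisections, then*

$$
\sum_{k=0}^{K-1}\sigma_k^{2p}\le4\sigma_0^{2p}. \tag{2}
$$

*Proof.* Let $P_k=\sum_{T\in Q_k}\sigma(T)^{2p}$. A longest edge of $T^k$ has length at least $\sigma_k/p$. So $T^k$ is replaced by at most two boxes, each of size at most $(1-\frac1{2p})\sigma_k$. Since $(1-\frac1{2p})^{2p}\le 1/e<3/8$,

$$
P_{k+1}\le P_k-\sigma_k^{2p}+2\cdot\tfrac38\,\sigma_k^{2p}=P_k-\tfrac14\sigma_k^{2p}.
$$

Sum over $k<K$, and use $P_0=\sigma_0^{2p}$ and $P_K\ge0$. $\square$

**Theorem 3** ([1, Theorem 3]). *If the algorithm stops, its incumbent has value at most $v+\varepsilon$; in particular, the incumbent is optimal for (P2) when $\varepsilon=0$. If the algorithm does not stop, then*

$$
\lim_{k\to\infty}LB_k=\lim_{k\to\infty}UB_k=\lim_{k\to\infty}\Psi(t^k)=v,
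$$

*and every accumulation point of $\{t^k\}$ is optimal for (P2).*

*Proof.* Let $t^*$ be an optimal point. Every upper bound is at least $v=\Psi(t^*)$, so by Theorem 2 the accelerating method never removes $t^*$. A box $T$ containing $t^*$ has $LB(T)\le\Psi_T(t^*)\le v$, so it is not discarded either. Thus every $Q_k$ has a box containing $t^*$, and $LB_k\le v$.

The incumbent is feasible and at least as good as $t^k$, and $\Psi_{T^k}(t^k)=LB_k$. Hence (1) gives

$$
LB_k\le v\le UB_k\le\Psi(t^k)\le LB_k+C\sigma_k^2. \tag{3}
$$

If the algorithm stops at iteration $k$, then $UB_k\le LB_k+\varepsilon\le v+\varepsilon$. If it never stops, then $\sigma_k\to0$ by (2), and (3) gives the three limits. Since $D$ is closed and $\Psi$ is continuous, every accumulation point of $\{t^k\}$ lies in $D$ and has value $v$. $\square$

**Remark 1.** The stopping test in [1] is sometimes written with a strict inequality, which does not affect the proof. The informal description in [1] also discards boxes with $LB(T)=UB$ and stops if the list becomes empty. Under that rule, $t^*$ can be lost only after the incumbent has become optimal. From then on, any iteration that does not stop has $LB_k\le UB_k=v$. So (3) still holds at every such iteration, and the conclusions are unchanged.

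### 3.4. Computational Complexity of the Algorithm

The estimate in [1, Theorem 4] does not hold as a bound on the number of iterations until termination (Example 2). Lemma 1 supplies a valid replacement.

**Theorem 4.** *If $\varepsilon>0$, the algorithm stops after at most $4\,(C\sigma_0^2/\varepsilon)^p$ bisections.*

*Proof.* If $T^k$ is bisected, then $\varepsilon\le UB_k-LB_k\le C\sigma_k^2$ by (3). After $K$ bisections, (2) therefore gives $K\varepsilon^p\le4C^p\sigma_0^{2p}$. $\square$

**Remark 2.** Combining (3) with the classical depth count gives a better exponent, at the cost of a separate argument. Let $\varepsilon>0$ and $C>0$, and put $\delta=\sqrt{\varepsilon/C}/p$. By (3), an edge is halved only if its length is at least $\delta$. Along one branch of the search tree, edge $j$ is therefore halved at most

$$
n_j=1+\left\lfloor\log_2\max\{1,(u_j^0-l_j^0)/\delta\}\right\rfloor
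$$

times. So there are at most $2^{n_1+\dots+n_p}-1=O(\varepsilon^{-p/2})$ bisections for a fixed instance. Here the sum of logarithms bounds the depth of the tree, and the number of iterations can be much larger than the depth.

## 4. Numerical Examples

Both examples can be checked by hand. Neither is used in the proofs above.

**Example 1** (the lower bounds can decrease). Take $\varepsilon=0$ and minimize $x^{-1}(3-x)^{-1}$ over $[1,2]$. Here $T^0=[1,2]^2$, the set $D$ is the segment $t_1+t_2=3$ in $T^0$, and the optimal point is $t^*=(3/2,3/2)$. The function $\Psi_{T^0}$ is constant on $D$, with value

$$
LB_0=2+2\ln\ln2-3\ln2>-0.82 .
$$

The simplex method returns an endpoint of $D$, so $UB_0=-\ln2$. By symmetry, we may assume that the first edge is bisected. In the half $[1,3/2]\times[1,2]$ we have $UB_0-\Lambda_1=0$, so its first edge is not cut. Hence $Q_1$ has a box that contains $t^*$ and has first edge $[1,3/2]$. Evaluating its relaxation at $t^*$ and using $g_2\ge\ln$, we obtain

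$$
LB_1\le-g_1(3/2)-\ln\tfrac32=1+\ln\left(2\ln\tfrac32\right)-4\ln\tfrac32<-0.83 .
$$

Thus $LB_1<LB_0$, contrary to the monotonicity quoted in the proof of [1, Theorem 3].

**Example 2** (no logarithmic iteration bound). Theorem 4 of [1], in the form given by equations (56) and (57) there, asserts that $UB-LB\le\varepsilon$ after at most

$$
N=\sum_{j=1}^p\left\lceil\log_2\frac{\mu\rho\,(u_j^0-l_j^0)}{\varepsilon}\right\rceil
$$

iterations, where $\mu=\sum_j|\gamma_j|$ and $\rho=\max_j(\ln u_j^0-\ln l_j^0)/(u_j^0-l_j^0)$.

Take $p=2q$, $X=[1,2]^q$, and $\phi(x)=\prod_{i=1}^q x_i\cdot\prod_{i=1}^q x_i^{-1}$. Then $D=\{(x,x):x\in X\}$ and $\Psi=0$ on $D$. Suppose that the algorithm stops after $K$ bisections, with $\varepsilon>0$. Every point of $D$ is optimal, so the proof of Theorem 3 shows that the boxes of $Q_K$ cover $D$. There are at most $K+1$ of them, and each has $LB(T)\ge-\varepsilon$.

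For such a box $T$, the set $\{x:(x,x)\in T\}$ is a box $\prod_i[a_i,b_i]\subseteq X$. Let $m$ be its center. Since $h_i$ is affine and lies below the logarithm at $a_i$ and $b_i$, we have $h_i(m_i)\le\frac12\ln(a_ib_i)$. Also $g_{q+i}(m_i)\ge\ln m_i$. Therefore

$$
-\varepsilon\le\Psi_T(m,m)\le\frac12\sum_{i=1}^q\ln\left(1-\frac{(b_i-a_i)^2}{(b_i+a_i)^2}\right)\le-\frac1{32}\sum_{i=1}^q(b_i-a_i)^2 .
$$

So $X$, which has volume one, is covered by at most $K+1$ boxes with edges at most $\sqrt{32\varepsilon}$. It follows that

$$
K+1\ge(32\varepsilon)^{-q/2}.
$$

For $q=1$ and $\varepsilon=10^{-6}$, this gives $K\ge176$, whereas $N=42$. Omitting the logarithm from $N$ does not repair the bound. It would give $N=O(1/\varepsilon)$, while for $q=3$ the number $K$ grows at least as fast as $\varepsilon^{-3/2}$.

## 5. Conclusion

The convergence theorem of Zhou et al. follows from two inequalities: the telescoping bound (2) and the chain (3). Together they also bound the number of iterations by $4(C\sigma_0^2/\varepsilon)^p$ when $\varepsilon>0$. The accelerating method enters only through Theorem 2. The proof therefore applies unchanged to any reduction rule that shrinks a box to a subbox, or deletes it, without removing an optimal point.
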